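\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{alg}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\title{\bf A short convergence proof for the generalized Newton-based matrix
splitting method for generalized absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Li and Chen gave conditions under which a system of generalized
absolute value equations has exactly one solution and the generalized
Newton-based matrix splitting (GNMS) method converges to it. Their theorem is
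reproved here, with the same hypotheses and conclusions, by showing that one
GNMS step is a contraction in a weighted maximum norm. Existence, uniqueness and
linear convergence then follow together, without a comparison matrix or any
spectral theory.
\end{quote}

\section{Introduction}\label{sec:intro}
Given $A,B\in\mathbb{R}^{n\times n}$ and $c\in\mathbb{R}^n$, the system of
generalized absolute value equations (GAVEs) asks for $x\in\mathbb{R}^n$ with
\begin{equation}\label{eq:gave}
Ax-B|x|-c=0,
\end{equation}
where the absolute value is taken entry by entry. The problem goes back to Rohn
\cite{rohn2004}. It is closely tied to the linear complementarity problem
\cite{mame2006} and is NP-hard in general \cite{mang2007}.

Splitting methods for GAVEs~\eqref{eq:gave} include the Picard method
\cite{rohf2014}, the modified Newton-type method of Wang, Cao and Chen
\cite{wacc2019}, and the Newton-based matrix splitting method of Zhou, Wu and Li
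\cite{zhwl2021}. Li and Chen \cite{lich2023} placed all three in a single scheme,
the GNMS method. Their main result \cite[Theorem~3.1]{lich2023} states that two
scalar inequalities guarantee both unique solvability and global convergence.
Its proof has four parts. Differences of consecutive iterates are bounded through
a $2\times2$ comparison matrix $W$. The Neumann series of $W$ shows that the
iterates form a Cauchy sequence if $\rho(W)<1$. A criterion for the roots of a
quadratic gives $\rho(W)<1$. A separate argument then gives uniqueness. We know
of no other proof of this theorem, and later results for related methods, by Li,
Chen and Han \cite[Theorem~1]{lich2023b} and by Liu, Luo, Chen and Han
\cite[Theorem~3.1]{llch2024}, are proved in the same four parts.

The aim of this paper is to replace these four parts by one contraction estimate.
The hypothesis of the theorem says that a certain open interval is nonempty, and
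any number in that interval serves as the weight of a maximum norm in which the
GNMS step contracts.

The tools are classical. The contraction principle is Banach's \cite{bana1922}.
The use of block maximum norms, and the fact that a block already updated in a
Gauss--Seidel sweep can be bounded by the distance before the sweep, are found in
Bertsekas and Tsitsiklis \cite[Section~3.1]{bets1989}. It is also known that
Perov's fixed point theorem, which concerns comparison matrices of spectral
radius less than one, reduces to Banach's after a change of norm; see
\cite[Section~4]{turi2011} and \cite[Section~2.2]{cwkr2026}. That reduction
starts from $W$ and the bound $\rho(W)<1$, whereas we read the weight directly
from the hypothesis. For absolute value equations, a weighted Euclidean norm was
used by Ke and Ma \cite{kema2017}. Finally, the first inequalities in
\eqref{eq:dy} and \eqref{eq:dx} below are those of \cite{lich2023}, applied to
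two arbitrary points instead of consecutive iterates.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:main} recalls the
method, proves the theorem and adds some consequences. Section~\ref{sec:exam}
illustrates the role of the weight, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and for the matrix
norm that it induces, $I$ for the identity matrix, and $\rho(\cdot)$ for the
spectral radius. Since $\big||s|-|t|\big|\le|s-t|$ for real $s$ and $t$,
\begin{equation}\label{eq:abs}
\big\||x|-|\bar x|\big\|\le\|x-\bar x\|
\qquad\text{for all } x,\bar x\in\mathbb{R}^n .
\end{equation}

The only other fact needed is the contraction principle. Its proof is included
so that the argument rests on no cited result.

\begin{lem}[\cite{bana1922}]\label{lem:banach}
Let $\|\cdot\|_*$ be a norm on $\mathbb{R}^m$, let $0\le q<1$, and let
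$T:\mathbb{R}^m\to\mathbb{R}^m$ satisfy
$\|T(z)-T(\bar z)\|_*\le q\|z-\bar z\|_*$ for all $z,\bar z$. Then $T$ has exactly
one fixed point, and the iteration $z^{k+1}=T(z^k)$ converges to it from every
$z^0$.
\end{lem}

\begin{proof}
The numbers $\|z^{k+1}-z^k\|_*\le q^k\|z^1-z^0\|_*$ are summable, so $z^k$
converges. The limit is a fixed point because $T$ is continuous. The distance $d$
between two fixed points satisfies $d\le qd$, so $d=0$.
\end{proof}

\section{The GNMS method and a short proof of its convergence}\label{sec:main}
The method works with $x$ and an auxiliary vector $y$ that approximates
$Q^{-1}|x|$.

\begin{alg}[{\cite[Algorithm~3.1]{lich2023}}]\label{alg:gnms}
Choose $\tau>0$ and splittings $A=M-N$ and $Q=Q_1-Q_2$, where
$M,Q,Q_1\in\mathbb{R}^{n\times n}$ are nonsingular. Define $T(x,y)=(x^+,y^+)$ by
\begin{equation}\label{eq:gnms}
\begin{cases}
y^+=(1-\tau)y+\tau Q_1^{-1}(Q_2y+|x|),\\
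x^+=M^{-1}(Nx+BQ_1y^+-BQ_2y+c).
\end{cases}
\end{equation}
Starting from any $x^0,y^0\in\mathbb{R}^n$, set $(x^{k+1},y^{k+1})=T(x^k,y^k)$ for
$k\ge0$.
\end{alg}

As in \cite{lich2023}, put
\begin{gather*}
\alpha=\|Q_1^{-1}Q_2\|,\qquad \beta=\|Q_1^{-1}\|,\qquad \gamma=\|M^{-1}N\|,\\
\mu=\|M^{-1}BQ_1\|,\qquad \nu=\|M^{-1}BQ_2\|,\qquad
f=|1-\tau|+\tau\alpha,\qquad g=\tau\beta .
\end{gather*}
All these numbers are nonnegative, and $g>0$. Condition \eqref{eq:con} below is
condition (3.6) of \cite{lich2023}, abbreviated by means of $f$ and $g$.

\begin{thm}[{\cite[Theorem~3.1]{lich2023}}]\label{thm:main}
In the setting of Algorithm~\ref{alg:gnms}, suppose that
\begin{equation}\label{eq:con}
|\gamma f-g\nu|<1\qquad\text{and}\qquad g(\mu+\nu)<(1-\gamma)(1-f).
\end{equation}
Then GAVEs~\eqref{eq:gave} has exactly one solution $x^*$, and
$(x^k,y^k)\to(x^*,Q^{-1}|x^*|)$ for every starting point.
\end{thm}

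\begin{proof}
\emph{The weight.} Expanding the second inequality in \eqref{eq:con} and then
using the first, we get $f+\gamma+g\mu<1+\gamma f-g\nu<2$. Thus $1-f$ and
$1-\gamma$ have a positive sum. By \eqref{eq:con} they have a positive product,
so both are positive. The second inequality in \eqref{eq:con} therefore allows us
to choose $w>0$ with
\begin{equation}\label{eq:w}
\frac{\mu+\nu}{1-\gamma}<w<\frac{1-f}{g},
\qquad\text{that is,}\qquad
q:=\max\Big\{f+gw,\ \gamma+\frac{\mu+\nu}{w}\Big\}<1 .
\end{equation}
Equip $\mathbb{R}^{2n}$ with the norm $\|(x,y)\|_w=\max\{\|x\|/w,\ \|y\|\}$.

\emph{The contraction.} Let $(x,y)$ and $(\bar x,\bar y)$ be at distance $d$ in
this norm, so that $\|x-\bar x\|\le wd$ and $\|y-\bar y\|\le d$. By
\eqref{eq:gnms} and \eqref{eq:abs},
\begin{align}
\|y^+-\bar y^+\|&\le f\|y-\bar y\|+g\|x-\bar x\|\le(f+gw)d\le qd\le d,
\label{eq:dy}\\
\|x^+-\bar x^+\|&\le\gamma\|x-\bar x\|+\mu\|y^+-\bar y^+\|+\nu\|y-\bar y\|
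\le(\gamma w+\mu+\nu)d\le qwd .
\label{eq:dx}
\end{align}
Hence $\|T(x,y)-T(\bar x,\bar y)\|_w\le qd$. By Lemma~\ref{lem:banach}, $T$ has
exactly one fixed point and $(x^k,y^k)$ converges to it.

\emph{The fixed point.} By \eqref{eq:gnms}, $y^+=y$ is equivalent to $Qy=|x|$, and
when this holds, $x^+=x$ is equivalent to $Ax=B|x|+c$. So the fixed points of $T$
are precisely the pairs $(x,Q^{-1}|x|)$ in which $x$ solves \eqref{eq:gave}. Both
assertions follow.
\end{proof}

The rest of the paper is not needed for the theorem. We first check that nothing
is lost in the rate of convergence by avoiding the comparison matrix.

\begin{rem}\label{rem:rate}
With $y^*=Q^{-1}|x^*|$, the proof gives the error bound
\[
\|(x^k-x^*,\,y^k-y^*)\|_w\le q^k\,\|(x^0-x^*,\,y^0-y^*)\|_w .
\]
For a suitable weight, $q$ can be replaced by any $r>\rho(W)$, where
\[
W=\begin{bmatrix} f&g\\ f\mu+\nu&g\mu+\gamma\end{bmatrix}
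\]
is the comparison matrix of \cite{lich2023}. Indeed, the characteristic
polynomial of $W$ is $p(t)=(t-f)(t-\gamma)-g(\mu t+\nu)$. It is positive for
$t>\rho(W)$, while $p(f)\le0$, so $r>f$. Take $w=(r-f)/g$. Then $f+gw=r$, and
$p(r)>0$ reads $\gamma w+\mu r+\nu<rw$. The first inequalities in \eqref{eq:dy}
and \eqref{eq:dx} now give $\|y^+-\bar y^+\|\le rd$ and
$\|x^+-\bar x^+\|\le rwd$.
\end{rem}

Next we solve \eqref{eq:con} for the relaxation parameter. When $\gamma<1$, let
\[
\kappa=\alpha+\frac{\beta(\mu+\nu)}{1-\gamma}.
\]

\begin{cor}\label{cor:tau}
For $\tau>0$, condition \eqref{eq:con} is equivalent to
\begin{equation}\label{eq:tau}
\gamma<1,\qquad \kappa<1,\qquad \tau<\frac{2}{1+\kappa}.
\end{equation}
In particular, \eqref{eq:tau} implies the conclusions of Theorem~\ref{thm:main}.
\end{cor}

\begin{proof}
We saw that \eqref{eq:con} forces $\gamma<1$, so we may assume $\gamma<1$. After
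division by $1-\gamma$, the second inequality in \eqref{eq:con} becomes
$|1-\tau|<1-\tau\kappa$, which means $\kappa<1$ and $\tau(1+\kappa)<2$. That second
inequality also gives $f<1$ and then $g\nu<1$. Thus $\gamma f$ and $g\nu$ both lie
in $[0,1)$, and the first inequality in \eqref{eq:con} holds automatically.
\end{proof}

\begin{rem}
The hypothesis of \cite[Corollary~3.1]{lich2023} is \eqref{eq:tau} together with
$|\gamma\alpha-\beta\nu|<\gamma$. Corollary~\ref{cor:tau} shows that this extra
inequality, which rules out $N=0$, can be dropped. Similar parameter ranges for
related methods appear in \cite[Corollary~1]{lich2023b} and
\cite[Theorem~4.1]{llch2024}. Note also that $\alpha\le\kappa<1$, so the
nonsingularity of $Q=Q_1(I-Q_1^{-1}Q_2)$ already follows from \eqref{eq:con}.
\end{rem}

\section{An example}\label{sec:exam}
The following scalar example shows that the weight cannot be omitted, and that
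convergence can fail as soon as the interval in \eqref{eq:w} becomes empty.

\begin{exam}
The equation $x+\frac13|x|=4$ has the unique solution $x^*=3$. Here $A=1$,
$B=-\frac13$ and $c=4$. With $M=Q_1=1$ and $N=Q_2=0$, the GNMS step is
\[
y^+=(1-\tau)y+\tau|x|,\qquad x^+=4-\tfrac13y^+ .
\]
We have $\alpha=\gamma=\nu=0$, $\beta=1$ and $\mu=\kappa=\frac13$, so
\eqref{eq:con} holds exactly for $0<\tau<\frac32$.
\begin{enumerate}
\item[(1)] For $\tau=\frac43$, the admissible weights are $\frac13<w<\frac12$, and
$w=\frac25$ gives $q=\frac{13}{15}$. The map $T$ is not a contraction for $w=1$:
the points $(1,-1)$ and $(0,0)$ are at distance $1$, while their images are at
distance $\frac53$.
\item[(2)] For $\tau=\frac32$, both ends of the interval in \eqref{eq:w} equal
$\frac13$. Now $T(4,0)=(2,6)$ and $T(2,6)=(4,0)$, so the iteration started at
$(4,0)$ does not converge.
\end{enumerate}
\end{exam}

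\section{Conclusions}\label{sec:conc}
Under the hypothesis of Li and Chen, the GNMS step is a contraction in a maximum
norm with one weight, chosen from an explicit interval. This yields their theorem
in full from the triangle inequality and a geometric series. It also provides a
linear error bound, and the first step of the proof leads to an exact description
of the relaxation parameters covered by the theorem.

\end{document}
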